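# Approximate and High-SNR Capacity for All Finite-tap ISI Channels with One-bit Output Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receivers with very high sampling rates motivate the study of Inter-Symbol Interference (ISI) channels whose output is reduced to its sign. For real finite-tap channels with an average power constraint, Ganti, Thangaraj and Mondal replaced the Gaussian noise by a threshold on the noiseless output, and characterized the resulting approximate capacity for diagonally-dominant channels. The characterization is extended here to every finite-tap channel, at all powers except the boundary of feasibility. The power needed for one bit per symbol is finite even with spectral nulls, and it equals the zero-forcing power only in the diagonally-dominant case. The same power governs the original noisy channel. The gap between its capacity and one bit is determined at every signal-to-noise ratio (SNR), up to a factor depending only on the number of taps. At high SNR, this gap and the rate lost by the approximation are found with their exact leading constants.

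## I. Introduction

In millimeter wave and other wideband links, the cost of fast analog-to-digital conversion can limit the receiver to one bit per sample, while the transmitter can still shape its signal finely. We consider a real finite-tap ISI channel of this kind, known at both ends, with white Gaussian noise, an average power constraint $P$ and a sign quantizer.

Without ISI, the capacity is $1-\eta(\sqrt{\mathrm{SNR}})$, where $\eta(t)=H_2(\mathcal Q(t))$ is the binary entropy of the Gaussian tail probability [2]. With ISI, the best bounds we know at high SNR follow from the vector-channel bounds of Mo and Heath [3, Sec. V]. For frequency response $f$ and noise variance $\sigma^2$, they give
$$\eta\Big(\frac{\sqrt P\max|f|}{\sigma}\Big)\le 1-C(P)\le \eta\Big(\frac{\sqrt{P/G_0}}{\sigma}\Big),\qquad G_0=\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{|f(\omega)|^2}.\tag{1}$$
The two sides have different exponents whenever there is ISI, and the right side is trivial if $f$ has a zero. For vector channels, it is also known that the capacity is almost never an analytic function of the power [4].

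Ganti, Thangaraj and Mondal [1] introduced an approximate model in which the noise is removed and every output must have magnitude at least $\delta$; see [5] for a three-level version. They showed that a Gibbs distribution is optimal at each block length. For diagonally-dominant channels, they found that one bit per symbol needs the zero-forcing power $\delta^2G_0$, and they described the capacity below this power, assuming that the large-block limits exist. They left open general channels, better achievable schemes, and the error in rate caused by the approximation.

In this work, we address these three problems for every finite-tap channel. Theorem 1 gives the approximate capacity at all powers except the boundary of feasibility. It equals one bit from a power $\delta^2\bar p$ onwards, where $\bar p$ is bounded in terms of the number of taps and their total energy, even if $G_0=\infty$. Theorem 2 concerns the noisy channel and replaces (1) by
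$$1-C(P)=(K+o(1))\,\eta\Big(\frac{\sqrt{P/\bar p}}{\sigma}\Big),\qquad P/\sigma^2\to\infty,$$
together with two-sided bounds of the same form at every SNR. The constant is $K=\exp(-\mathbb E[w\ln w])$, where $w$ is a normalized Lagrange multiplier of the threshold constraint.

The minimum-energy problem and the Gibbs distribution are taken from [1]. Leaving helpful interference uncancelled is the principle of constructive-interference precoding [6]. We also use a standard subadditivity argument [7], a cutoff argument modeled on Caccioppoli's inequality [8], and Marton's coupling [9]. The new ingredients are a channel inverse truncated at data-dependent times, and a moment bound on the multipliers that connects the two channel models.

Section II defines the models, and Section III determines the approximate capacity. Achievable schemes are given in Section IV, and the converse for the noisy channel in Section V. Section VI contains examples, and Section VII concludes.

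## II. System Model

The channel $h=(h_0,\dots,h_m)$ has $L=m+1$ real taps, with $h_0h_m\ne0$, and frequency response $f(\omega)=\sum_kh_ke^{ik\omega}$. The input $X=(X_1,\dots,X_N)$ satisfies $\mathbb E\|X\|^2\le NP$, and
$$Y_n=\sum_{k=0}^mh_kX_{n-k},\qquad 1\le n\le N.$$
Inputs with index $n-k\le0$ are either zero or, as in [1], read modulo $N$. Everything below holds under both conventions. Let $Q(y)=1$ for $y\ge0$ and $Q(y)=-1$ otherwise. Entropies are in bits.

The *noisy channel* has output $V_n=Q(Y_n+Z_n)$, where the $Z_n$ are independent $\mathcal N(0,\sigma^2)$ variables. The *approximate channel* has output $B_n=Q(Y_n)$, and admits only inputs for which $|Y_n|\ge\delta$ for all $n$. Their capacities are
$$C(P)=\limsup_{N\to\infty}\ \sup_X\frac{I(X;V)}N,\qquad C_\delta(P)=\limsup_{N\to\infty}\ \sup_{X:\,|Y_n|\ge\delta}\frac{H(B)}N,$$
where an empty supremum is zero. Both theorems also hold with $\liminf$, by the same proofs.

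*Normalization:* Scaling $h$, $\sigma$ or $\delta$ only rescales the power; for instance, $C_\delta(P)=C_1(P/\delta^2)$. Except in the two theorems and the examples, we take $\|h\|=1$ and $\sigma=1$, so that $\sum_k|h_k|\le\sqrt L$. The letter $c$ denotes a positive constant that depends only on $L$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm of a sequence and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

## III. Approximate Capacity

### A. Power constraint

For $s\in\{-1,1\}^\ell$, let
$$\mathcal E(s)=\min\{\|x\|^2:\ s_n(h*x)_n\ge1\text{ for }1\le n\le\ell\},\tag{2}$$
where $x$ is supported on $[1-m,\ell]$. This is the energy of [1] without wrap-around. Since $h_0\neq0$, the constraints are linearly independent, and so the problem is feasible. Define
$$\underline p_\ell=\frac{\min_s\mathcal E(s)}{\ell+m},\qquad \bar p_\ell=\frac{2^{-\ell}\sum_s\mathcal E(s)}{\ell+m},\qquad \psi_\ell(\beta)=\frac{m+\log_2\sum_s2^{-\beta\mathcal E(s)}}{\ell+m},\quad\beta\ge0.$$

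A word $s$ of length $N$ contains $\lfloor N/(\ell+m)\rfloor$ subwords $s^{(i)}$ of length $\ell$, separated by gaps of $m$ symbols. Their constraints involve disjoint sets of inputs, so $\mathcal E(s)\ge\sum_i\mathcal E(s^{(i)})$. Hence, for every $\ell$,
$$\liminf_N\underline p_N\ge\underline p_\ell,\qquad \liminf_N\bar p_N\ge\bar p_\ell,\qquad\limsup_N\psi_N(\beta)\le\psi_\ell(\beta).$$
The three sequences therefore converge, in the extended reals, to
$$\underline p=\sup_\ell\underline p_\ell,\qquad\bar p=\sup_\ell\bar p_\ell,\qquad\psi(\beta)=\inf_\ell\psi_\ell(\beta).\tag{3}$$
Any feasible $x$ in (2) has $\ell\le\|h*x\|^2\le L\|x\|^2$, so $\bar p\ge\underline p\ge1/L$. We show next that $\bar p$ is finite.

### B. Truncated zero-forcing

Let $S=(S_n)_{n\in\mathbb Z}$ be independent uniform signs. The spaces $L^q$ consist of real functions of $S$, and relations between such functions are meant almost surely. For a function $u$, we write $u_n$ for its value on the shifted sequence $(S_{j+n})_j$. We call $u$ *even* if $u(-S)=u(S)$. Define
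$$Au=S_0\sum_kh_ku_{-k},\qquad A^*u=\sum_kh_kS_ku_k.$$
Thus $(Au)_n=S_nY_n$ when the input is the stationary sequence $(u_n)$. Both operators are bounded on every $L^q$, and stationarity gives $\mathbb E[vAu]=\mathbb E[uA^*v]$.

The inverse of $h$ can have infinite energy. The idea is to cut it off as soon as the resulting interference has the same signs as the data.

**Lemma 1.** *There are a sequence $(\phi_j)_{j\in\mathbb Z}$ and a number $M\ge1$, both depending on $S$, such that $\mathbb EM^{40}\le c$ and, for all $j$,*
$$S_j(h*\phi)_j\ge\mathbf 1\{j=0\},\qquad|\phi_j|\le M\,\mathbf 1\{|j|\le M\}.$$

*Proof.* For $m=0$, take $\phi_j=h_0S_0\mathbf 1\{j=0\}$ and $M=1$. For $m\ge1$, fix $\gamma>0$ with $e^{40\gamma m}(1-2^{-m})<1$, and write $h(z)=\sum_kh_kz^k$. The quantity
$$\max_{e^{-\gamma}\le\rho\le1}\ \min_{|z|=\rho}|h(z)|$$
is a positive continuous function of $h$ on the unit sphere of $\mathbb R^L$, so it is at least $1/c$. The Laurent coefficients $g_j$ of $1/h(z)$ on a maximizing circle are real and satisfy
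$$(h*g)_j=\mathbf 1\{j=0\},\qquad|g_j|\le ce^{\gamma|j|}.$$

For integers $a,b\ge1$, let $g^{a,b}$ be the restriction of $g$ to $[-am,(b-1)m]$. Then $h*g^{a,b}$ agrees with $h*g$ outside the windows
$$W_a^-=[-am,-(a-1)m),\qquad W_b^+=((b-1)m,bm].$$
Its values on $W_a^-$ do not depend on $b$, and its values on $W_b^+$ do not depend on $a$. Call a window good if $S_0S_n(h*g^{a,b})_n\ge0$ throughout it. The windows are disjoint, have $m$ positions each, and avoid $0$. Given $S_0$, they are therefore good independently, each with probability at least $2^{-m}$.

Take the smallest $a$ and $b$ whose windows are good, and put $\phi=S_0g^{a,b}$. The required sign inequalities hold. With $\tau=\max(a,b)$, we have $\mathbb P(\tau>j)\le2(1-2^{-m})^j$. Hence $M=ce^{\gamma m\tau}$, with $c$ large enough, has the remaining properties. ∎

Let $\phi^n$ denote the same construction centered at position $n$. It is supported on $|j-n|\le M_n$ and bounded by $M_n$.

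**Lemma 2.** *For every nonnegative $t\in L^4$, there is a function $\Phi t$ with $A\Phi t\ge t$ and $\|\Phi t\|_2\le c\|t\|_4$. Consequently, $\bar p\le c$.*

*Proof.* Put $\Phi t=\sum_nt_n\phi^n_0$. By Hölder's inequality, the $n$th term has $L^2$ norm at most
$$\|t\|_4\,\|M\mathbf 1\{M\ge|n|\}\|_4\le c\|t\|_4(1+|n|)^{-9},$$
which is summable. Since $(\Phi t)_j=\sum_nt_n\phi_j^n$, we get $A\Phi t=\sum_nt_nS_0(h*\phi^n)_0\ge t$. Finally, the sequence $((\Phi1)_j)_{1-m\le j\le\ell}$ is feasible in (2) for $s=(S_1,\dots,S_\ell)$, so $\bar p_\ell\le\|\Phi1\|_2^2$. ∎

### C. Entropy maximization and Gibbs distribution

Problem (2) ignores the outputs at the edge of a block. They can be brought above the threshold at bounded cost, provided their signs are left free. Let $\kappa=\sum_{k:h_k\ne0}1/|h_k|$.

**Lemma 3.** *Let $N\ge L$, and suppose that the output of $x\in\mathbb R^N$ satisfies $|y_n|\ge1$ outside a set $D$. Then the entries $x_n$, $n\in D$, can be replaced by values in $[-\kappa,\kappa]$ so that $|y_n|\ge1$ for all $n$.*

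*Proof.* Treat the indices $n\in D$ one at a time. The outputs depending on $x_n$ are the $y_{n+k}$ with $h_k\ne0$, and they include $y_n$. Such an output lies in $(-1,1)$ only for $x_n$ in an open interval of length $2/|h_k|$. These intervals have total length at most $2\kappa$, so they do not cover $[-\kappa,\kappa]$. An uncovered value corrects $y_n$ and creates no new violation. ∎

Define
$$\Psi_\ell(p)=\inf_{\beta\ge0}[\beta p+\psi_\ell(\beta)],\qquad\Psi(p)=\inf_{\beta\ge0}[\beta p+\psi(\beta)].$$
As in [1], we use the maximum entropy principle [10]. For $p>\underline p_\ell$, the largest entropy of a distribution on $\{-1,1\}^\ell$ with mean energy at most $(\ell+m)p$ is $(\ell+m)\Psi_\ell(p)-m$. It is attained by a Gibbs distribution, proportional to $2^{-\beta\mathcal E(s)}$ for some $\beta\ge0$.

**Lemma 4.** *We have $C_1(p)=0$ for $p<\underline p$ and $C_1(p)=\Psi(p)$ for $p>\underline p$. Moreover, $\Psi(p)=1$ for $p\ge\bar p$, and $0<\Psi(p)<1$ for $\underline p<p<\bar p$.*

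*Proof.* Since $\psi(0)=1$ and $\psi(\beta)\ge-\beta\underline p$, the concave function $\Psi$ takes values in $[0,1]$ on $[\underline p,\infty)$. In particular, it is locally Lipschitz on $(\underline p,\infty)$.

Let $N=\ell+m$. Every admissible input satisfies $\|X\|^2\ge\mathcal E(B_{m+1},\dots,B_N)$. If $p<\underline p$, there is thus no admissible input for large $N$. If $p>\underline p$, we get $H(B)\le N\Psi_\ell(p)\le N(\beta p+\psi_\ell(\beta))$ for every $\beta$, and so $C_1(p)\le\Psi(p)$.

Conversely, let $p'=p-m\kappa^2/N$, which exceeds $\underline p$ for large $N$. Draw $s$ from the Gibbs distribution for $p'$, shift the minimizer of (2) onto $[1,N]$, and apply Lemma 3 with $D=[1,m]$. The resulting input is admissible at power $p$, and its output retains the last $\ell-m$ signs of $s$. Hence
$$H(B)\ge N\Psi_\ell(p')-2m\ge N\Psi(p')-2m,$$
and continuity gives $C_1(p)\ge\Psi(p)$.

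Jensen's inequality gives $\psi(\beta)\ge1-\beta\bar p$, so $\Psi(p)=1$ for $p\ge\bar p$. If $p<\bar p$, choose $\ell$ with $\bar p_\ell>p$. Since $\psi_\ell(0)=1$ and $\psi_\ell'(0)=-\bar p_\ell$, we get $\Psi(p)\le\Psi_\ell(p)<1$. Positivity follows from concavity. ∎

### D. Lagrange multipliers

For a finite interval $J$, let $x^J$ minimize $\|x\|^2$ subject to $S_n(h*x)_n\ge1$ for $n\in J$. By the Karush–Kuhn–Tucker conditions, there are multipliers $\lambda^J_n\ge0$, zero outside $J$, such that
$$x_j^J=\sum_kh_kS_{j+k}\lambda^J_{j+k},\qquad\lambda_n^JS_n(h*x^J)_n=\lambda^J_n.\tag{4}$$
The multipliers are unique by linear independence, and hence even in $S$. The first identity in (4) gives, for any sequence $z$,
$$\langle x^J,z\rangle=\sum_n\lambda_n^JS_n(h*z)_n.\tag{5}$$
In particular, $\|x^J\|^2=\sum_n\lambda_n^J$. The next bound is uniform in the length of $J$ and needs no assumption on the spectrum.

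**Lemma 5.** *For all $J$ and $n$, we have $\|\lambda_n^J\|_4\le c$.*

*Proof.* By stationarity, it suffices to treat $n=0$. We drop the superscript $J$ and define, for integers $r\ge1$,
$$e(r)=\sum_{|j|\le r}x_j^2,\qquad\Lambda_r=\Big(\sum_{|n|\le3r}\lambda_n^2\Big)^{1/2},\qquad D_r=\max_{|n|\le3r}M_n.$$
Let $R$ be the least integer that is at least $\max(m,1024)$ and for which $6L^2D_r^2\le\sqrt r$ for all $r\ge R$. Lemma 1 and Markov's inequality give, for $k\ge\max(m,1024)$,
$$\mathbb P(R>k)\le\sum_{r\ge k}(6r+1)\,c\,r^{-10}\le ck^{-8}.$$
Hence $\mathbb ER^6\le c$.

Let $r\ge R$. Taking $z=\phi^n$ in (5) gives $\lambda_n\le M_n\sum_{|j-n|\le M_n}|x_j|$. Since $1\le D_r\le r$, Young's convolution inequality yields
$$\Lambda_r\le3D_r^2\sqrt{e(4r)}\le\frac{\sqrt{r\,e(4r)}}{2L^2}.\tag{6}$$

Next take $z_j=\chi_jx_j$, where $\chi_j=\min\{1,(2-|j|/r)_+\}$. By (4) and (5),
$$e(r)\le\langle x,z\rangle=\sum_n\chi_n\lambda_n+\sum_n\lambda_nS_n\sum_kh_k(\chi_{n-k}-\chi_n)x_{n-k}.$$
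The first sum is at most $2\sqrt r\,\Lambda_r$. The inner sum over $k$ vanishes for $|n|>3r$. Since $|\chi_{n-k}-\chi_n|\le m/r$, its Euclidean norm as a sequence in $n$ is at most $L^2\sqrt{e(4r)}/r$. Using (6), we obtain
$$e(r)\le r\sqrt{e(4r)}+e(4r)/\sqrt r.$$

The number $\theta=\sup_{r\ge R}e(r)/r^2$ is finite because $x$ has finite support. The last inequality and $R\ge1024$ give $\theta\le4\sqrt\theta+\theta/2$, so $\theta\le64$. Now (6) gives $\lambda_0\le\Lambda_R\le16R^{3/2}$, and the result follows from $\mathbb ER^6\le c$. ∎

**Lemma 6.** *If $\mu\in L^1$ and $A^*\mu=0$, then $\mu$ is a constant multiple of $S_0$.*

*Proof.* Put $\nu=S_0\mu$. For a nonempty finite set $F\subset\mathbb Z$, let $a_n=\mathbb E[\nu_n\prod_{j\in F}S_j]$. Then $\sum_kh_ka_{n+k}=0$ for all $n$. Approximating $\nu$ in $L^1$ by functions of finitely many signs shows that $a_n\to0$ as $|n|\to\infty$.

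The complex solutions of this recurrence that vanish at both ends form a finite-dimensional shift-invariant space. If it were nonzero, it would contain an eigenvector $(\zeta^n)_n$ of the shift, and no such sequence vanishes at both ends. So $a_0=0$ for every $F$, which means that $\nu$ is constant. ∎

We can now pass to infinite block length.

**Lemma 7.** *We have*
$$\bar p=\min\{\mathbb Ex^2:\ x\in L^2,\ Ax\ge1\},\tag{7}$$
*with a unique minimizer $x^*$. There is exactly one even $\lambda\in L^4$ with $A^*\lambda=x^*$, and it satisfies*
$$\lambda\ge0,\qquad\mathbb E\lambda=\bar p,\qquad\|\lambda\|_4\le c,\qquad\lambda Ax^*=\lambda.$$
*Further, $\bar p_\ell\le\bar p\le\bar p_\ell+c/\ell$.*

*Proof.* Summing over all intervals $J$ of length $\ell$, put
$$\mu^\ell=\frac1{\ell+m}\sum_J\lambda_0^J,\qquad\text{so that}\qquad A^*\mu^\ell=\frac1{\ell+m}\sum_Jx_0^J.$$
Each sum has at most $\ell+m$ nonzero terms. Lemma 5, stationarity and the Cauchy–Schwarz inequality give
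$$\|\mu^\ell\|_4\le c,\qquad\mathbb E\mu^\ell=\bar p_\ell,\qquad\|A^*\mu^\ell\|_2^2\le\bar p_\ell.$$
Also, $(\ell+m)AA^*\mu^\ell=\sum_JS_0(h*x^J)_0$. The $\ell$ terms with $0\in J$ are at least $1$. At most $2m$ other terms are nonzero, and they are bounded in $L^4$ by (4) and Lemma 5. Thus $AA^*\mu^\ell$ is at least $1$ minus an error that tends to zero in $L^4$.

Let $\lambda$ be a weak limit in $L^4$ of a subsequence of $(\mu^\ell)$, and put $x^*=A^*\lambda$. Then $\lambda$ is even and nonnegative, $\|\lambda\|_4\le c$, $\mathbb E\lambda=\bar p$ and $Ax^*\ge1$. Moreover,
$$\bar p\ge\|x^*\|_2^2=\mathbb E[\lambda Ax^*]\ge\mathbb E\lambda=\bar p.$$
So $\|x^*\|_2^2=\bar p$ and $\lambda Ax^*=\lambda$. Any feasible $x$ in (7) has $\mathbb E[xx^*]=\mathbb E[\lambda Ax]\ge\bar p$, and therefore $\|x\|_2^2\ge\bar p+\|x-x^*\|_2^2$. This proves (7) and the uniqueness of $x^*$. Since $S_0$ is odd, Lemma 6 gives the uniqueness of $\lambda$.

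For the last claim, take $J=[1,\ell]$ and write
$$\ell\bar p\le\mathbb E\sum_{n\in J}\lambda_nS_n(h*x^J)_n.$$
The coefficient of $x^J_j$ on the right is $x_j^*$ for $1\le j\le\ell-m$. There are at most $2m$ other coefficients, each of $L^2$ norm at most $c$. The Cauchy–Schwarz inequality gives $(\ell\bar p)^2\le(\ell+m)\bar p_\ell\,(\ell\bar p+c)$, and hence $(\ell+m)\bar p_\ell\ge\ell\bar p-c$. ∎

With $0\ln0=0$, define
$$w=\lambda/\bar p,\qquad K=\exp(-\mathbb E[w\ln w]).\tag{8}$$
These do not change when $h$ is scaled by a positive number. Since $\mathbb Ew=1$ and $w\in L^4$, we have $0<K\le1$, with $K=1$ only if $w=1$. In that case, Lemma 7 gives $\bar p\,AA^*1=1$. If $m\ge1$, however, the coefficient of $S_0S_m$ in $AA^*1$ is $h_0h_m\ne0$. Thus $K<1$ whenever there is ISI.

### E. Diagonally-dominant channels

If $f$ has no zero, let $G_k$ be the Fourier coefficients of $|f|^{-2}$. They are real, symmetric and absolutely summable. We call $h$ *diagonally-dominant* if $f$ has no zero and $G_0\ge\sum_{k\ne0}|G_k|$. This is the large-$N$ form of the condition in [1].

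**Lemma 8.** *We have $\bar p\le G_0$, with equality if and only if $h$ is diagonally-dominant. In that case,*
$$w=1+\sum_{k\ne0}\frac{G_k}{G_0}S_0S_k.\tag{9}$$

*Proof.* If $f$ has a zero, then $G_0=\infty>\bar p$. Otherwise, put $\mu=S_0\sum_kG_kS_k$ and $x=A^*\mu$. The filters $|f|^2$ and $|f|^{-2}$ cancel, so $Ax=1$ and $\mathbb Ex^2=\mathbb E\mu=G_0$. Hence $\bar p\le G_0$.

The essential infimum of $\mu$ is $G_0-\sum_{k\ne0}|G_k|$, so diagonal dominance is equivalent to $\mu\ge0$. If $\bar p=G_0$, the uniqueness statements in Lemma 7 give $x=x^*$ and $\mu=\lambda\ge0$, which also proves (9). If $\mu\ge0$, then $G_0\le\mathbb E[\mu Ax^*]=\mathbb E[xx^*]\le\sqrt{G_0\bar p}$, so $\bar p=G_0$. ∎

Lemmas 2, 4 and 8 together give the approximate capacity.

**Theorem 1.** *Let $h$ be any real channel with $L$ taps. The limits in (3) are finite, and $0<\underline p\le\bar p\le c/\|h\|^2$, where $c$ depends only on $L$. For $P\ne\delta^2\underline p$,*
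$$C_\delta(P)=\begin{cases}1&\text{if }P\ge\delta^2\bar p,\\[2pt] \inf_{\beta\ge0}\,[\beta P/\delta^2+\psi(\beta)]\in(0,1)&\text{if }\delta^2\underline p<P<\delta^2\bar p,\\[2pt]0&\text{if }P<\delta^2\underline p.\end{cases}$$
*The power $\delta^2\bar p$ equals the zero-forcing power $\delta^2G_0$ if $h$ is diagonally-dominant, and is strictly smaller otherwise.*

## IV. Achievable Schemes

### A. Short Gibbs blocks

The capacity-achieving scheme of [1] samples a Gibbs distribution on the whole codeword. Short blocks are enough. Fix $p>\underline p$, and take $\ell\ge m$ so large that $p'=p-m\kappa^2/(\ell+m)>\underline p$. Draw independent words of length $\ell$ from the Gibbs distribution for $p'$, and concatenate their minimizers in (2). Then apply Lemma 3 to the first $m$ positions of every block.

For fixed $\ell$, this takes time linear in $N$. At most $m$ signs of each word are lost, so the rate is at least
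$$\Psi_\ell(p')-\frac{2m}{\ell+m}\ \ge\ \Psi(p')-\frac{2m}{\ell+m}\ =\ C_1(p)-O(1/\ell),$$
where the implied constant depends on $h$ and $p$.

### B. Uniform signs with a variable threshold

We turn to the noisy channel, and write $d=\sqrt{P/\bar p}$. We use the standard facts
$$\mathcal Q(t)\sim\frac{e^{-t^2/2}}{t\sqrt{2\pi}}\quad(t\to\infty),\qquad H_2(q)\sim q\log_2\frac1q\quad(q\to0).\tag{10}$$
The input $dx^*$ keeps every output above the threshold $d$. We improve on it by lowering the threshold where the multiplier is large and raising it where the multiplier is small.

**Lemma 9.** *For all $P>0$, we have $1-C(P)\le\eta(d)$. Moreover,*
$$\limsup_{P\to\infty}\frac{1-C(P)}{\eta(d)}\le K.$$

*Proof.* Given $x\in L^2$ with $\mathbb Ex^2\le P$, transmit $X_n=x_n$. For $n>m$, we have $\mathbb P(V_n\ne S_n)=\mathbb E\mathcal Q(Ax)$. The data processing inequality and Fano's inequality, applied to each symbol, give
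$$1-C(P)\le H_2(\mathbb E\mathcal Q(Ax)).\tag{11}$$
The choice $x=dx^*$ proves the first claim.

Let $u$ be bounded and even, with $\mathbb E[wu]<0$. We first find $v\in L^2$ such that
$$Av\ge u,\qquad\mathbb E[x^*v]<0.\tag{12}$$
By Lemma 6, any $\mu\in L^{4/3}$ that annihilates $A(L^4)$ is a multiple of $S_0$, and so it annihilates $u$. By the Hahn–Banach theorem, there is $v'\in L^4$ for which $t=|u-Av'|$ is arbitrarily small in $L^4$. Put $v=v'+\Phi t$. Lemma 2 gives $Av\ge u$ and
$$\mathbb E[x^*v]=\mathbb E[\lambda Av']+\mathbb E[x^*\Phi t]\le\bar p\,\mathbb E[wu]+c\|t\|_4,$$
which proves (12).

Now take $x=dx^*+v/d$. Then $Ax\ge d+u/d$, and for large $d$,
$$\mathbb Ex^2=P+2\mathbb E[x^*v]+\mathbb Ev^2/d^2\le P.$$
By (10), $\mathbb E\mathcal Q(d+u/d)\sim\mathcal Q(d)\,\mathbb Ee^{-u}$. So (10) and (11) bound the upper limit in the lemma by $\mathbb Ee^{-u}$.

Finally, let $w^{(k)}$ be $w$ clipped to $[1/k,k]$, and choose
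$$u=-\ln w^{(k)}+\mathbb E[w\ln w^{(k)}]-1/k.$$
Then $\mathbb E[wu]=-1/k$, and $\mathbb Ee^{-u}\to K$ as $k\to\infty$ by dominated convergence. ∎

## V. Capacity of the Noisy Channel

A general input need not respect any threshold or produce uniform signs. We show that, if its rate is close to one, a weighted average of its output magnitudes can barely exceed $d$.

### A. Coupling with uniform signs

**Lemma 10.** *Let $\mathbb E\|X\|^2\le NP$ and $0\le\Delta\le1$. Let $V$ be any sign vector, jointly distributed with $X$, such that*
$$H(V)\ge N(1-\Delta),\qquad\frac1N\sum_n\mathbb P(V_n\ne Q(Y_n))\le\Delta.$$
*Then $X$ can be coupled with $S$ so that*
$$\frac1N\sum_{n=1}^N\mathbb E[w_n|Y_n|]\le d\,(1+c\Delta^{1/8}+c/N).$$

*Proof.* We use the coupling of [9]. Let $\pi_n=\mathbb P(V_n=1\mid V_1,\dots,V_{n-1})$. If $\pi_n\ge1/2$, obtain $S_n$ from $V_n$ by changing $1$ to $-1$ with probability $1-1/(2\pi_n)$, using fresh randomness. Proceed symmetrically if $\pi_n<1/2$. Each $S_n$ is then uniform given the earlier ones. We complete $S$ with independent signs outside $[1,N]$.

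We have $\mathbb P(S_n\ne V_n)=\mathbb E|\pi_n-\frac12|$, and Pinsker's inequality gives $(\pi-\frac12)^2\le1-H_2(\pi)$. By the chain rule for entropy, the average of these probabilities is at most $\sqrt\Delta$. Hence the events $\Omega_n=\{S_n\ne Q(Y_n)\}$ have average probability at most $2\sqrt\Delta$.

Write $|Y_n|=S_nY_n+2|Y_n|\mathbf 1_{\Omega_n}$. In $\sum_{n=1}^N\lambda_nS_nY_n$, the coefficient of $X_j$ is $x_j^*$ for $j\le N-m$. The other $m$ coefficients have $L^2$ norm at most $c$, under either boundary convention. Therefore
$$\frac1N\sum_n\mathbb E[\lambda_nS_nY_n]\le\sqrt{P(\bar p+c/N)}.$$
Since $\|Y\|^2\le L\|X\|^2$, Hölder's inequality with exponents $4,2,4$ gives
$$\frac1N\sum_n\mathbb E[\lambda_n|Y_n|\mathbf 1_{\Omega_n}]\le\|\lambda\|_4\sqrt{LP}\,(2\sqrt\Delta)^{1/4}.$$
Combine the two bounds, divide by $\bar p$, and use $\bar p\ge1/L$ and $\|\lambda\|_4\le c$. ∎

### B. Converse

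For $d\ge1$ and $u\ge-d^2$, put $F_d(u)=\eta(d+u/d)/\eta(d)$. By (10), $F_d(u)\to e^{-u}$ as $d\to\infty$, uniformly on bounded sets. We also need a lower bound that is uniform in $d$. For each $u_0\ge0$, there is $a(u_0)>0$ such that
$$F_d(u)\ge a(u_0)\,(u_0-u)_+^2.\tag{13}$$
To see this, note from (10) that $\eta(t)$ lies between two positive constant multiples of $(1+t)e^{-t^2/2}$ on $[0,\infty)$. For $0\le u\le u_0$, this bounds $F_d(u)$ below by a constant times $e^{-u_0-u_0^2/2}$. For $u\le0$ and $t=d+u/d$, we have $d^2-t^2\ge|u|$ and $(1+d)/(1+t)\le1+|u|$. So $F_d(u)$ is at least a constant times $e^{|u|/2}/(1+|u|)$, and (13) follows.

**Lemma 11.** *For all $P>0$, we have $1-C(P)\ge\eta(d)/c$. Moreover,*
$$\liminf_{P\to\infty}\frac{1-C(P)}{\eta(d)}\ge K.$$

*Proof.* Fix $d\ge1$, and take a sequence of inputs with $N\to\infty$ for which $\Delta=1-I(X;V)/N$ tends to $1-C(P)$. We have
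$$I(X;V)=H(V)-\sum_n\mathbb E\,\eta(|Y_n|).$$
Hence $H(V)\ge N(1-\Delta)$ and $\frac1N\sum_n\mathbb E\,\eta(|Y_n|)\le\Delta$. Also, $\mathbb P(V_n\neq Q(Y_n))=\mathbb E\mathcal Q(|Y_n|)\le\mathbb E\,\eta(|Y_n|)$, so Lemma 10 applies.

Let $(W,U)$ be the pair $(w_n,\,d(|Y_n|-d))$ at a uniformly chosen index $n$. Then $W$ has the law of $w$. Since $1-C(P)\le\eta(d)$ by Lemma 9, we obtain, as $N\to\infty$,
$$\frac{\Delta}{\eta(d)}\ge\mathbb EF_d(U),\qquad\mathbb E[WU]\le\varepsilon_d+o(1),\qquad\varepsilon_d=c\,d^2\eta(d)^{1/8}.\tag{14}$$
The quantity $\varepsilon_d$ is bounded in $d$ and tends to zero as $d\to\infty$.

Let $u_0=1+\sup_{d\ge1}\varepsilon_d$, which depends only on $L$. Then
$$1-o(1)\le\mathbb E[W(u_0-U)]\le\|w\|_2\,\|(u_0-U)_+\|_2.$$
By (13) and (14), $1-C(P)\ge a(u_0)\eta(d)/\|w\|_2^2$. This proves the first claim for $d\ge1$. It extends to $d<1$ because $C$ is nondecreasing and $\eta\le1$.

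For the second claim, define
$$k_d(b)=\inf_{u\ge-d^2}\,[F_d(u)+bu],\qquad b\ge0.$$
Then $F_d(U)\ge k_d(KW)-KWU$. Letting $N\to\infty$ in (14) gives
$$\frac{1-C(P)}{\eta(d)}\ge\mathbb E\,k_d(Kw)-K\varepsilon_d.$$
By (13) with $u_0=0$, we have $k_d(b)\ge-b^2/(4a(0))$. The same bound shows that, for fixed $b>0$, $F_d(u)+bu$ exceeds $F_d(0)=1$ outside a bounded set that does not depend on $d$. Therefore
$$\liminf_{d\to\infty}k_d(b)\ge\min_u\,(e^{-u}+bu)=b-b\ln b.$$
For $b=0$, we simply have $k_d(0)\ge0$. Since $w\in L^2$, Fatou's lemma applies and gives
$$\liminf_{P\to\infty}\frac{1-C(P)}{\eta(d)}\ge\mathbb E[Kw-Kw\ln(Kw)]=K,$$
where the last step uses (8). ∎

### C. Error of the approximation

Fano's inequality shows that any input admissible for the approximate channel has $I(X;V)\ge I(B;V)\ge H(B)-N\eta(\delta/\sigma)$. So the approximate model, combined with an outer code as proposed in [1], guarantees the rate
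$$\widehat C(P)=\sup_{\delta>0}\,[C_\delta(P)-\eta(\delta/\sigma)]\le C(P).$$

**Lemma 12.** *For all $P>0$, we have $1-\widehat C(P)\le\eta(d)$. As $P\to\infty$, $1-\widehat C(P)\sim\eta(d)$.*

*Proof.* By Theorem 1, $C_\delta(P)=1$ for $\delta<d$. Letting $\delta\uparrow d$ proves the first claim.

For the second, let $d\ge1$ and suppose that $1-C_\delta(P)<\eta(d)$. Apply Lemma 10 with $V=B$ to inputs whose rates approach $C_\delta(P)$. Since $|Y_n|\ge\delta$, we get $\delta\le d+\varepsilon_d/d$, and so $\eta(\delta)\ge F_d(\varepsilon_d)\eta(d)$. As $F_d(\varepsilon_d)\le1$, every $\delta>0$ therefore satisfies
$$1-C_\delta(P)+\eta(\delta)\ge F_d(\varepsilon_d)\,\eta(d).$$
Finally, $F_d(\varepsilon_d)\to1$. ∎

Lemmas 9, 11 and 12 give the result for the noisy channel.

**Theorem 2.** *Let $h$ be any real channel with $L$ taps. Let $\bar p$ and $K$ be given by (7) and (8), and put $d=\sqrt{P/(\bar p\sigma^2)}$. There is a constant $c$, depending only on $L$, such that for every $P>0$,*
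$$\frac{\eta(d)}c\le1-C(P)\le1-\widehat C(P)\le\eta(d).$$
*For fixed $h$, as $P/\sigma^2\to\infty$,*
$$1-C(P)=(K+o(1))\,\eta(d),\qquad C(P)-\widehat C(P)=(1-K+o(1))\,\eta(d).$$
*Here $K=1$ if $L=1$, and $0<K<1$ if $L>1$.*

Thus the approximate model always predicts the correct exponent of the gap to one bit. In the presence of ISI, it overestimates the gap at high SNR by the factor $1/K$.

## VI. Numerical Examples

### A. The channel $(1,\epsilon)$

For $0<|\epsilon|<1$, we have $G_k=(-\epsilon)^{|k|}/(1-\epsilon^2)$. The channel is diagonally-dominant exactly when $2|\epsilon|/(1-|\epsilon|)\le1$, that is, when $|\epsilon|\le1/3$. In [1], diagonal dominance and the value $\bar p=1/(1-\epsilon^2)$ are stated for all $|\epsilon|<1$. By Lemma 8, this value is correct for $|\epsilon|\le1/3$ and too large otherwise.

For $\epsilon=0.2$, we have $\bar p=25/24$. By (9), $\xi=w-1$ is symmetric, with $|\xi|\le1/2$, $\mathbb E\xi^2=1/12$ and $\mathbb E\xi^4=3/208$. Hence
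$$\mathbb E[w\ln w]=\sum_{j\ge1}\frac{\mathbb E\xi^{2j}}{2j(2j-1)}=\frac1{24}+\frac1{832}+r,\qquad0\le r\le\frac{\mathbb E\xi^4}{90}.$$
So $K=0.958$ to three decimals, and $1-C(P)\sim K\eta(\sqrt{0.96P}/\sigma)$. The bounds (1) only place the coefficient of $P$ between $0.96$ and $1.44$.

### B. The dicode channel $(1,-1)$

This channel has a spectral null, so zero-forcing uniform signs needs infinite power. We show that
$$\frac32\le\bar p\le\frac{31}{18}.$$
Consider the run of equal signs containing position $n$. Let $a_n$ count its positions up to $n$, and let $b_n$ count its positions from $n$ onwards, both including $n$. The variables $a_0$, $b_1$ and $S_0S_1$ are independent, and $a_0$, $b_1$ are geometric with mean $2$ and variance $2$.

For the upper bound, take
$$x=\begin{cases}\frac12S_0(a_0-b_1)&\text{if }S_1=S_0,\\[2pt] \frac12S_0\max(a_0,b_1)&\text{if }S_1\ne S_0.\end{cases}$$
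On a positive run occupying $1,\dots,r$, we have $x_0\le-r/2$, $x_j=j-r/2$ for $0<j<r$, and $x_r\ge r/2$. Negative runs are symmetric, so $Ax\ge1$. Since $\mathbb E(a_0-b_1)^2=4$ and $\mathbb E\max(a_0,b_1)^2=88/9$, we get $\mathbb Ex^2=31/18$.

For the lower bound, take $\mu=a_0b_0-1\ge0$, which has mean $3$. Then $|A^*\mu|$ equals $|a_0-b_1|$ if $S_1=S_0$, and $a_0+b_1-2$ otherwise. So $\|A^*\mu\|_2^2=6$, and
$$3\le\mathbb E[\mu Ax^*]=\mathbb E[x^*A^*\mu]\le\sqrt{6\bar p}.$$

By Theorem 2, $1-C(P)=\exp(-(\alpha+o(1))P/\sigma^2)$ with $\alpha=1/(2\bar p)\in[9/31,\,1/3]$. The bounds (1) give only $0\le\alpha\le2$.

## VII. Concluding Remarks

The Gibbs description of the approximate capacity holds for every finite-tap channel, and one bit per symbol is always reached at a finite power. That power fixes the high-SNR exponent of the noisy channel, and the Lagrange multiplier of the same energy problem fixes the leading constant.

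Outside the diagonally-dominant case, $\bar p$ is approximated within $O(1/\ell)$ by blocks of length $\ell$, but we have no closed form for $\bar p$ or $K$. The best dependence of our constants on $L$, the extension to infinite impulse responses, and the exact capacity at moderate SNR remain open.
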